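\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\AV}{\operatorname{AV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dH}{\mathsf d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[Local Limit Theorem for Inhomogeneous Zero Range]{Local Limit Theorem for Tagged Particles in the Inhomogeneous Zero Range Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We establish a local limit theorem, with a polynomial error, for a tagged particle in the symmetric nearest neighbour zero range process on $\bb Z^d$, in every dimension and out of equilibrium. The rates may depend on the site in any way, subject to uniform Lipschitz, weak monotonicity and positivity bounds. The initial configuration is any one whose occupation numbers and gaps are at most a small power of the time plus the distance to the origin. Conditionally on the history of the occupation numbers, the theorem holds jointly for any fixed number of particles. It follows that, at bounded density, the process with colours reaches local equilibrium uniformly in the number of colours.
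\end{abstract}

\maketitle

\section{Introduction}

A local limit theorem identifies the probability that a random walk occupies one given site. If $X_t$ starts at the origin of $\bb Z^d$ and jumps to each neighbour at rate $S$, it says that
\begin{equation}\label{classical}
\bb P(X_T=x)=(4\pi ST)^{-d/2}e^{-\|x\|_2^2/4ST}+o(T^{-d/2}),
\end{equation}
uniformly in $x$. The central limit theorem only determines the mass of sets of diameter $\sqrt T$. To pass from such sets to a single site one needs regularity, which for the random walk comes from Fourier analysis.

For a tagged particle in an interacting system this passage is much harder. The position alone is not a Markov process, and the particle disturbs the medium in which it moves. Moreover, the event $\{X_T=x\}$ has probability about $T^{-d/2}$. An estimate on the medium is of little use if it can fail with a larger probability, or if it holds only after averaging over $x$.

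In the symmetric zero range process the tagged particle is a martingale, and its central limit theorem in equilibrium is classical \cite{Sa}. Out of equilibrium, Jara, Landim and Sethuraman \cite{JLS} proved an invariance principle for homogeneous rates in dimension one. At the scale of one site, the closest result known to us is due to Giunti, Gu and Mourrat \cite{GGM}. It is an upper bound of the right order for the tagged particle in symmetric exclusion, in equilibrium. Local limit theorems are available for walks in stationary ergodic dynamic environments which do not react to the walk \cite{ACS,DG}. We know of no earlier proof of \eqref{classical} for the zero range process with nonlinear rates, even in equilibrium.

Another way to study tagged particles is to colour them, as in \cite{Re}. Jankowski \cite{J2} obtained the nonequilibrium fluctuations of the zero range process with finitely many colours in dimension one. For that purpose she extended, in \cite{J1}, the spectral gap of \cite{LSV} and the logarithmic Sobolev inequality of \cite{DP} to rates $c_x(\cdot)$ which depend on the site. Such rates appear when one conditions on all colours but one.

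Here we take the inhomogeneous model of \cite{J1}, and give every particle its own colour. We start from a deterministic configuration without very large piles or holes, and show that
\[
\bb P(X_T=x)=p(T,x)+O(T^{-d/2-\gamma})
\]
for some $\gamma>0$. The kernel $p$ belongs to a single random walk, whose rates are computed from the lattice version of the hydrodynamic equation. We also identify the configuration which the particle sees, given that it is at $x$. The process need not be attractive, and the family $(c_x)$ need not be periodic or stationary. In particular there need not be any scaling limit. For homogeneous rates in equilibrium we recover \eqref{classical}.

Our proof uses a dynamic form of the conditioning in \cite{J1}. We reveal the whole history of the occupation numbers, together with the paths of a few particles. The conditional law of one further particle then evolves by local averaging, much like the process of \cite{AL}, and we show that it is smooth down to single sites.

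Several of the tools are adapted from elsewhere. Entropies localized in nested boxes go back to \cite{HS}, and weighted cutoff estimates for the zero range process appear in \cite{JLQY}. The transfer of regularity from large to small scales follows the scheme of \cite{AvL}. Lemma \ref{dual} is a version of the duality estimate of \cite{PS}. Nash's method was applied to degenerate dynamic environments in \cite{MO,GGM}, and to the averaging process in \cite{QS}. We also need local equilibrium at a given site and time, which was proved for attractive systems in \cite{La}. Proposition \ref{le} supplies it in our setting.

\section{Notation and Main Results}

We write $\mu[f]$ for the mean of $f$ and $H(\mu|\nu)$ for relative entropy. The relative entropy of the marginals on a set of sites $A$ is $H_A(\mu|\nu)$. The average over a set $B$, in space or in space and time, is $\AV_B$. We let $|x|$ be the maximum norm, $\Lambda_R=\{x:|x|\le R\}$, and $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$.

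\step{The Inhomogeneous Process.} Let $\eta_x$ be the number of particles at $x\in\bb Z^d$. Each of them jumps to each neighbour of $x$ at rate $c_x(\eta_x)/\eta_x$. The occupation numbers form the \emph{colour-blind} process $\eta(t)$, with generator
\[
\mc Lf(\eta)=\sum_x\sum_{y\sim x}c_x(\eta_x)\,[f(\eta-\delta_x+\delta_y)-f(\eta)].
\]
We assume that $c_x(0)=0$ and that, for some $a_1,a_2>0$ and $k_0\ge1$,
\[
\begin{array}{ll}
(LG)&|c_x(n+1)-c_x(n)|\le a_1,\\[2pt]
(M)&c_x(n+k_0)-c_x(n)\ge a_2,\\[2pt]
(P)&c_x(n+1)\ge a_2,
\end{array}
\]
for all $x$ and all $n\ge0$. These conditions are in force throughout. The first two are those of \cite{J1}, and the third makes the positivity of the rates uniform in $x$. We do not need condition (E) of \cite{J1}. For initial configurations of polynomial growth the process is obtained as a limit of finite systems, as in \cite{A}.

For $\varphi>0$ let $\nu_\varphi$ be the product measure whose marginal at $x$ is proportional to $\varphi^n/(c_x(1)\cdots c_x(n))$. It is reversible, and $\nu_\varphi[c_x(\eta_x)]=\varphi$. The density $\rho_x(\varphi)=\nu_\varphi[\eta_x]$ is an increasing bi-Lipschitz function of $\varphi$, by Lemma \ref{onesite} below.

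\step{The Averaged Walk.} Given the initial configuration $\eta$, let $\varrho$ and $u$ be the solution, of polynomial growth, of
\begin{equation}\label{hydro}
\partial_t\varrho=\Delta u,\qquad \varrho(t,x)=\rho_x(u(t,x)),\qquad\varrho(0,x)=\eta_x .
\end{equation}
Let $Y_t$ be the walk which jumps from $x$ to each neighbour at rate $u(t,x)/\varrho(t,x)$, and put
\[
p_z(t,x)=\bb P(Y_t=x\,|\,Y_0=z),\qquad q_z(t,x)=p_z(t,x)/\varrho(t,x).
\]
Since $\varrho$ solves the forward equation of $Y$, we have $\sum_z\eta_zq_z(t,x)=1$.

We call $\eta$ \emph{$(T,\gamma)$-admissible} if, for every $x$, we have $\eta_x\le(T+|x|)^\gamma$ and there is a particle within distance $(T+|x|)^\gamma$ of $x$. In each statement below, $\gamma$ is a positive number depending only on $d,a_1,a_2,k_0$.

\begin{thm}[Local Limit Theorem]\label{main}
There is $\gamma>0$ such that the following holds for all large $T$. Let the initial configuration be $(T,\gamma)$-admissible, and let $X_t$ be the position of a particle which starts at $z\in\Lambda_T$. Let $x\in\Lambda_T$ and $\varphi=u(T,x)$. If $|f|\le1$ and $f$ depends only on the sites of $x+\Lambda_{T^\gamma}$, then
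\[
\Big|\,\bb E\big[f(\eta(T))\,\mathbf 1\{X_T=x\}\big]-p_z(T,x)\frac{\nu_\varphi[\eta_xf]}{\nu_\varphi[\eta_x]}\,\Big|\le T^{-d/2-\gamma}.
\]
In particular, $|\bb P(X_T=x)-p_z(T,x)|\le T^{-d/2-\gamma}$.
\end{thm}

\begin{rem}
Summing over the sites within $\sqrt T\log^2T$ of $z$ shows, for $z=0$ say, that the laws of $X_T$ and $Y_T$ are within $T^{-\gamma/2}$ in total variation. We have not tried to optimize $\gamma$.
\end{rem}

Let $\mc G$ be the $\sigma$-field generated by $\{\eta(t):t\le T\}$. We deduce Theorem \ref{main} from the following result.

\begin{thm}[Conditional Form]\label{quenched}
There is $\gamma>0$ such that, for all $k\ge1$ and $D>0$, the following holds for all large $T$. Let the initial configuration be $(T,\gamma)$-admissible, and let $X^1,\dots,X^k$ be distinct particles which start at $z_1,\dots,z_k\in\Lambda_T$. With probability at least $1-T^{-D}$, for all $x_1,\dots,x_k\in\Lambda_T$,
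\[
\bb P\big(X^j_T=x_j\text{ for all }j\,\big|\,\mc G\big)=\prod_{j=1}^k\big(\eta_{x_j}(T)-n_j\big)\big(q_{z_j}(T,x_j)+e_j\big),
\]
where $n_j=\#\{i<j:x_i=x_j\}$ and $|e_j|\le T^{-d/2-\gamma}$.
\end{thm}

For homogeneous rates in equilibrium the answer is explicit.

\begin{cor}\label{gauss}
Suppose that $c_x$ does not depend on $x$. Fix $\varphi>0$, draw $\eta$ from $\eta_0\,\nu_\varphi(d\eta)/\rho(\varphi)$, and tag a particle at the origin. There is $\gamma>0$ such that \eqref{classical} holds with $S=\varphi/\rho(\varphi)$ and error $O(T^{-d/2-\gamma})$. This is true for almost every $\eta$, and also after averaging over $\eta$.
\end{cor}

\step{Connection to Zero Range with Colours.} Colour the initial particles in any way, with any number of colours, and let $\eta^a_z$ be the initial number of particles of colour $a$ at $z$. Then $\pi(a)=\sum_z\eta^a_zq_z(T,0)$ is a probability on the colours.

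\begin{cor}\label{colour}
There is $\gamma>0$ with the following property. Fix a finite set $\Lambda$ and $\varphi_0<\infty$. Consider $(T,\gamma)$-admissible configurations with $\varphi=u(T,0)\le\varphi_0$. Compare the coloured configuration in $\Lambda$ at time $T$ with a sample of $\nu_\varphi$ whose particles receive independent colours of law $\pi$. The total variation distance between their laws tends to zero as $T\to\infty$, uniformly in the configuration and in the colouring.
\end{cor}

\section{Outline of Proof}\label{outline}

Given $\mc G$, the particle which makes a jump is uniform among those at the departure site. Hence $\bb P(X_t=x|\mc G)=\eta_x(t)w_t(x)$, where a jump from $x$ to $y$ replaces $w(y)$ by
\[
\frac{\eta_y\,w(y)+w(x)}{\eta_y+1}.
\]
We must show that $w_T(x)$ is close to $q_z(T,x)$ at every occupied site.

The first part of the proof concerns the colour-blind process. Section \ref{prelim} bounds entropy by the Dirichlet form, with a logarithmic loss. Section \ref{para} shows that the oscillation of an approximate solution of \eqref{hydro} decreases from one scale to the next. In Section \ref{blind} we combine these facts. The outcome is that any given box of side $T^\lambda$ carries only polylogarithmic entropy. This excludes piles and holes, and gives local equilibrium.

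The second part, in Section \ref{cond}, concerns $w$. Two nearby particles meet with a probability which is not too small, and when they meet their values of $w$ become equal. This gives a Nash inequality, and hence a bound from $\ell^1$ to $\ell^\infty$. A duality argument shows that $w$ is close to $q_z$ on average, and the $\ell^\infty$ bound makes this pointwise. Section \ref{proofs} collects the consequences.

\step{Reduction to a Torus.} Run two systems in the basic coupling, in which they jump together as often as possible. By (LG),
\begin{equation}\label{speed}
\frac d{dt}\sum_xe^{-|x|}\,\bb E|\eta_x-\eta'_x|\le C\sum_xe^{-|x|}\,\bb E|\eta_x-\eta'_x| .
\end{equation}
If the two dynamics differ at distance $R$ from the origin, a source term is added, of size $e^{-R}$ times the mean number of particles there. We apply this to our process and to the process on the torus formed from $\Lambda_{T^2}$, with the same initial particles in that box. They agree in $\Lambda_{3T}$ up to time $T$, except with probability $e^{-T}$. The same argument applies to the pair $(\varrho,p_z)$, whose equation is Lipschitz on the cone $0\le p\le\varrho$. A particle from $\Lambda_T$ leaves $\Lambda_{2T}$ before time $T$ with exponentially small probability. Until it does, its conditional law is the same function of the history in both systems. From now on we therefore work on this torus, where the state space is finite.

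\step{Remark on Notation.} We put
\[
L=\log T,\qquad K=T^{4d\gamma}.
\]
Constants $C$ depend only on $d,a_1,a_2,k_0$. How large $T$ must be may also depend on $\gamma$, $k$ and other fixed parameters. A quantity is \emph{polynomial} if it is at most $T^C$, and \emph{negligible} if it is $O(T^{-D})$ for every $D$, uniformly in the other variables. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We write $A\prec B$ for $A\le L^CB$.

Our assumptions give $C^{-1}n\le c_x(n)\le Cn$. The $2d$ steps of a particle have equal intensities. So each particle is a simple random walk run with a random clock, whose speed lies in $[C^{-1},C]$. The same is true of $Y$, and of the difference of two particles. In particular, w.o.p.\ no particle moves farther than $\sqrt\sigma L^2$ in a given interval of length $\sigma\ge1$.

We use the cylinders $Q_R=Q_R(t,x)=(t-R^2,t]\times(x+\Lambda_R)$. Given a horizon $\tau\in[\sqrt T,T]$ and a centre $x_0$, let $\omega$ be the periodization of $e^{-|x-x_0|/\sqrt\tau}$, and let
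\[
\langle g\rangle_s=\tau^{-1-d/2}\int_s^\tau\sum_x\omega(x)g(t,x)\,dt .
\]
The weight $\omega$ is negligible outside $x_0+\Lambda_{\sqrt\tau L^2}$, and w.o.p.
\begin{equation}\label{mass}
\sup_{t\le\tau}\ \sum_{|x-x_0|\le4\sqrt\tau L^2}\eta_x(t)\prec K\tau^{d/2}.
\end{equation}
Finally, for an integer $\ell\ge1$ we write $A_\ell f(x)=\AV_{x+\Lambda_\ell}f$ and define
\[
U=A_\ell\eta,\quad F=A_\ell\big(c_\cdot(\eta_\cdot)\big),\quad b_x(\varphi)=\AV_{y\in x+\Lambda_\ell}\rho_y(\varphi),
\]
\[
\Gamma(x)=\big(\sqrt{U(x)}-\sqrt{b_x(F(x))}\big)^2 .
\]
Thus $\Gamma$ measures the failure of the equilibrium relation between density and rate in a block.

\section{Preliminary Results}\label{prelim}

\subsection{One Site}

\begin{lem}\label{onesite}
Let $\nu$ be the marginal of $\nu_\varphi$ at $x$. Write $c=c_x$ and $\mc E(g)=\varphi\,\nu[(g(n+1)-g(n))^2]$.
\begin{enumerate}
\item $\Var_\nu g\le C\mc E(g)$, and $C^{-1}\le\rho_x'\le C$.
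\item If $g(n)=n$ or $g=c$, then $\log\nu[e^{s(g-\nu[g])}]\le C\varphi s^2$ for $|s|\le1$.
\item If $\varphi$ and $1/\varphi$ are polynomial, and the probability $\mu$ is supported in $[0,T^C]$, then
\[
H(\mu|\nu)\le CL\sum_n\Big(\sqrt{c(n+1)\mu(n+1)}-\sqrt{\varphi\mu(n)}\Big)^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) By the Cauchy--Schwarz inequality,
\[
\Var_\nu g\le\sum_n(g(n+1)-g(n))^2\sum_{i\le n<j}\nu(i)\nu(j)(j-i).
\]
By (LG) and (M) we have $j-i\le C(c(j)-c(i))+C\mathbf 1\{j-i\le C\}$. For the first term, $\sum_{i\le n<j}\nu(i)\nu(j)(c(j)-c(i))=\varphi\nu(n)$. The second term involves boundedly many pairs. For each of them, with $j=n+1+m$,
\[
\nu(i)\nu(j)=\varphi\,\nu(n)\,\frac{\nu(i+m)}{c(j)}\prod_{l=1}^m\frac{c(i+l)}{c(n+l)}\le C\varphi\,\nu(n).
\]
This proves the first claim. The second follows from $\varphi\rho_x'=\Var_\nu n\le C\varphi$ and $\varphi=\operatorname{Cov}_\nu(n,c)\le a_1\Var_\nu n$.

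(2) The derivative in $s$ of the left side is $\rho_x(\varphi e^s)-\rho_x(\varphi)$ in the first case, and $\varphi\,\nu[e^{sc(n+1)}-e^{sc(n)}]/\nu[e^{sc}]$ in the second. Both are $O(\varphi|s|)$.

(3) Let $n_*$ be a mode of $\nu$, so that $c(n_*)\le\varphi\le c(n_*+1)$. Put
\[
h(n)=\frac{n-n_*}{1+\varphi+|n-n_*|},\qquad V(n)=(n-n_*)h(n).
\]
For bounded $g$ we have
\[
\nu\big[g^2\,(c(n)h(n-1)-\varphi h(n))\big]=\varphi\,\nu\big[h(n)(g(n+1)^2-g(n)^2)\big].
\]
Since $c(n)|h(n)-h(n-1)|\le C$, the left side is at least $\nu[g^2(C^{-1}V-C)]$. The right side is at most $C\mc E(g)^{1/2}\nu[g^2(1+V)]^{1/2}$. Hence
\begin{equation}\label{ground}
\nu[g^2V]\le C\mc E(g)+C\nu[g^2].
\end{equation}
Choose a polynomial $n_1$, beyond the support of $\mu$, such that $\nu(n+1)\le\nu(n)/2$ for $n\ge n_1$. For $n\le n_1$, the ratio $\nu(n_*)/\nu(n)$ is a product of $|n-n_*|$ factors $(c(j)/\varphi)^{\pm1}$. Each factor is polynomial, and each is at most $1+C|n-n_*|/\varphi$ if $|n-n_*|\le\varphi/2a_1$. As $1/\nu(n_*)$ is polynomial, we get $\log(1/\nu(n))\le CL(1+V(n))$ for $n\le n_1$.

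Now let $g=\sqrt{\mu/\nu}$ and $\bar g=g-\nu[g]$. The inequality of Rothaus \cite{Ro} states that $\Ent_\nu(g^2)\le\Ent_\nu(\bar g^2)+2\Var_\nu g$. Also $\Ent_\nu(\bar g^2)\le\nu[\bar g^2\log(1/\nu)]$. Since $\bar g$ is constant on $[n_1,\infty)$, the terms with $n>n_1$ sum to at most $C\nu(n_1)\bar g(n_1)^2(1+\log(1/\nu(n_1)))$. Apply \eqref{ground} to $\bar g$, and then part (1).
\end{proof}

Part (2) has two standard consequences. With the entropy inequality it gives, for a probability $\mu$ on one site,
\begin{equation}\label{transport}
\big(\sqrt{\mu[c]}-\sqrt\varphi\big)^2\le CH(\mu|\nu).
\end{equation}
Next put $\Theta=(\sqrt{F(x)}-\sqrt\varphi)^2+(\sqrt{U(x)}-\sqrt{b_x(\varphi)})^2$. Bernstein's inequality gives $\nu_\varphi[\exp(\ell^d\Theta/C)]\le2$. Therefore, for every probability $\mu$,
\begin{equation}\label{bern}
\mu[\Theta]\le C\ell^{-d}\big(1+H_{x+\Lambda_\ell}(\mu|\nu_\varphi)\big).
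\end{equation}

\subsection{Entropy and Dirichlet Form}

For a measure $\mu$ on configurations, put $\mu^x(\eta)=c_x(\eta_x+1)\mu(\eta+\delta_x)$. Let $\dH_A(\mu,\mu')$ be the $\ell^2$ distance between the square roots of the marginals on $A$. Its square is jointly convex, and it increases with $A$. Define
\[
D_A(\mu)=\sum_{\text{bonds }\{x,y\}\subset A}\dH_A(\mu^x,\mu^y)^2 .
\]
For every $\varphi$, this is the Dirichlet form in $A$ of the square root of the marginal density with respect to $\nu_\varphi$. The next lemma takes the place of the logarithmic Sobolev inequality.

\begin{lem}\label{static}
Let $\mu$ be a probability on configurations with polynomially many particles, and let $n,\ell\le T$.
\begin{enumerate}
\item If $\varphi$ and $1/\varphi$ are polynomial, then
\[
H_{\Lambda_n}(\mu|\nu_\varphi)\le CL\Big\{\ell^2D_{\Lambda_{n+3\ell}}(\mu)+\sum_{x\in\Lambda_n+(\ell+1)e_1}\mu\big[(\sqrt{F(x)}-\sqrt\varphi)^2\big]\Big\}.
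\]
\item $\mu[\Gamma(x)]\le CL\ell^{-d}\{1+\ell^2D_{x+\Lambda_{4\ell}}(\mu)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Order a cube $A$ lexicographically, and let $A_x=\{y\in A:y\le x\}$. For each $x\in A$ let $B_x$ be a cube disjoint from $A_x$. Write $F_B=\AV_{y\in B}c_y(\eta_y)$. The chain rule for entropy and Lemma \ref{onesite}(3) give $H_A(\mu|\nu_\varphi)\le CL\sum_x\dH_{A_x}(\mu^x,\varphi\mu)^2$. The measures $\AV_{y\in B_x}\mu^y$ and $F_{B_x}\mu$ have the same marginal on $A_x$. So the triangle inequality and convexity yield
\begin{equation}\label{chain}
H_A(\mu|\nu_\varphi)\le CL\sum_{x\in A}\Big\{\AV_{y\in B_x}\dH_A(\mu^x,\mu^y)^2+\mu\big[(\sqrt{F_{B_x}}-\sqrt\varphi)^2\big]\Big\}.
\end{equation}

For (1), take $B_x=x+(\ell+1)e_1+\Lambda_\ell$. Join $x$ to $y$ by changing one coordinate at a time. The path has at most $C\ell$ bonds, and for fixed $y-x$ each bond is used by at most $C\ell$ paths. The triangle inequality along the paths gives the term $\ell^2D$.

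For (2), take $A=x+\Lambda_\ell$, and let all the cubes $B_z$ equal $B=A+(2\ell+1)e_1$. Put $S=x+\Lambda_{4\ell}$. Choose a Lipschitz function $\chi$, supported in $[-1,1]$, with $\sum_{j\in\bb Z}\chi(\cdot-j)^2=1$. For $j\ge0$ let
\[
\chi_j=\chi(\ell^{d/2}\sqrt{F_B}-j),\qquad\mu_j=\chi_j^2\mu,\qquad\varphi_j=(j+1)^2\ell^{-d}.
\]
Removing a particle from $B$ changes $\sqrt{F_B}$ by at most $C\ell^{-d}/\sqrt{F_B}$. Hence, for $z\in A$ and $y\in B$,
\[
\sum_j\dH_S(\mu_j^z,\mu_j^y)^2\le2\,\dH_S(\mu^z,\mu^y)^2+C\ell^{-d}\mu[c_y(\eta_y)/F_B],
\]
with $0/0=0$. The last expectation has average at most $1$ over $y$. Also $|\sqrt{F_B}-\sqrt{\varphi_j}|\le2\ell^{-d/2}$ on the support of $\mu_j$. Let $\hat\mu_j$ be $\mu_j$ normalized. Then \eqref{chain} and the same paths give
\[
\sum_j\mu[\chi_j^2]\,H_A(\hat\mu_j|\nu_{\varphi_j})\le CL\{1+\ell^2D_S(\mu)\}.
\]
Finally $\Gamma(x)\le C\Theta$ for every $\varphi$, because $\sqrt{b_x}$ is a Lipschitz function of $\sqrt\varphi$. Apply \eqref{bern} to each $\hat\mu_j$.
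\end{proof}

\subsection{The Martingale Terms}

Let $g_s=e^{s\Delta}(\mathbf 1_{\Lambda_\ell}/|\Lambda_\ell|)$. Give each possible jump a predictable weight $\vartheta\in[0,1]$. Let $Z(t,x)$ be the compensated sum, over the jumps $y\to y'$ at times $s\le t$, of
\[
\vartheta\,\{g_{t-s}(x-y')-g_{t-s}(x-y)\}.
\]
The drift of $U$ is $\Delta F$. So wherever all the jumps which affect $U$ have weight $1$, the function $U-Z$ is Lipschitz in time and
\begin{equation}\label{exact}
\partial_t(U-Z)=\Delta(F-Z).
\end{equation}

\begin{lem}\label{noise}
\begin{enumerate}
\item Let $R\ge8\ell$, and let $\vartheta$ indicate that $(s,y)\in Q_{3R/4}$. Then w.o.p.\ $\AV_{Q_{R/2}}Z^2\prec\ell^{-d}(\ell^{-d}+\AV_{Q_R}F)$.
\item For any weights and $\ell\le\sqrt\tau$, w.o.p.\ $\langle Z^2\rangle_0\prec K\ell^{-d}$.
\end{enumerate}
\end{lem}

\begin{proof}
For fixed $(t,x)$, the variable $Z(t,x)$ is the final value of a martingale. Its jumps are at most $\ell^{-d}$, and its bracket is at most
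\[
V(t,x)=\int_0^t\sum_{y}\sum_{y'\sim y}c_y(\eta_y(s))\{g_{t-s}(x-y')-g_{t-s}(x-y)\}^2ds .
\]
In (1) only $(s,y)\in Q_{3R/4}$ need be counted. Bernstein's inequality for martingales \cite{DZ} bounds $\bb P(|Z|\ge a,V\le v)$ by $2\exp(-a^2/2(v+a\ell^{-d}))$. A union over dyadic $v$ gives $Z^2\prec V+\ell^{-2d}$ w.o.p. The moments of $Z$ are polynomial, so by Fubini's theorem the exceptional points contribute a negligible amount to the integrals. Now sum $V$ over $(t,x)$, using
\[
\int_0^\infty\|\nabla g_s\|_2^2\,ds\le C\|g_0\|_2^2\le C\ell^{-d}.
\]
This gives (1). For (2) use also \eqref{mass}, and the fact that $g_s(x)$ is negligible when $s\le\tau$ and $|x|>2\sqrt\tau L^2$.
\end{proof}

\section{Some Parabolic Estimates}\label{para}

This section is deterministic. The letter $a$ denotes a measurable function of $(t,x)$ with values in $[C^{-1},C]$. We use the lattice form of the Krylov--Safonov inequality \cite[Theorem 6]{DG}: if $R\ge1$ and $v\ge0$ solves $\partial_tv=a\Delta v$ in $Q_{4R}(t,x)$, then
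\begin{equation}\label{harnack}
\sup_{Q_R(t-2R^2,x)}v\le C\inf_{Q_R(t,x)}v .
\end{equation}
For $d=1$ one adds a dummy coordinate. As usual, it follows that there is $\alpha\in(0,1)$ such that solutions in $Q_R$, of any sign, satisfy
\begin{equation}\label{holder}
\osc_{Q_r}v\le C(r/R)^\alpha\sup_{Q_R}|v|,\qquad\sup_{Q_{R/2}}|v|\le C(\AV_{Q_R}v^2)^{1/2},
\end{equation}
for $1\le r\le R$ and $R\ge C$. The second bound is obtained by applying the first near a point where $|v|$, times the distance to the parabolic boundary raised to the power $1+d/2$, is largest. We also use Nash's inequality, in the form
\begin{equation}\label{nash}
\sum f^2\le CR^2\sum|\nabla f|^2+CR^{-d}\Big(\sum|f|\Big)^2,\qquad1\le R\le T.
\end{equation}

\subsection{Stability}

\begin{lem}\label{dual}
Suppose that $\partial_t\zeta=\Delta(a\zeta+e)$ on the torus for $s\le t\le\tau$.
\begin{enumerate}
\item If $\zeta(s)=0$, then $\langle\zeta^2\rangle_s\le C\langle e^2\rangle_s$.
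\item If $s\le\tau/4$, then
\[
\langle|\zeta|\rangle_{\tau/2}\le C\langle e^2\rangle_s^{1/2}+\tau^{-d/2}\Big|\sum_x\psi(x)\zeta(s,x)\Big|
\]
for some $\psi$ with $|\psi|\le C\omega$ and $|\psi(x)-\psi(y)|\le C\omega(x)(|x-y|/\sqrt\tau)^\alpha$ whenever $|x-y|\le\sqrt\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Given $g$, solve $\partial_t\psi+a\Delta\psi=-\omega g/\tau$ with $\psi(\tau)=0$. Then
\[
\tau^{d/2}\langle g\zeta\rangle_s=\sum\psi(s)\zeta(s)+\int_s^\tau\sum e\,\Delta\psi\,dt .
\]
Let $I(t)=\sum\omega^{-1}|\nabla\psi|^2$. Summation by parts and $|\nabla\omega|\le C\omega/\sqrt\tau$ give
\[
I'\ge C^{-1}\sum\omega^{-1}(\Delta\psi)^2-C\tau^{-2}\sum\omega g^2-CI/\tau .
\]
Since $I(\tau)=0$, it follows that $\int\sum\omega^{-1}(\Delta\psi)^2\le C\tau^{d/2-1}\langle g^2\rangle_s$. For (1) take $g=\zeta$. For (2) take $g=\operatorname{sign}(\zeta)\mathbf 1\{t\ge\tau/2\}$. As $\Delta\omega\le C\omega/\tau$, the maximum principle gives $|\psi|\le C\omega$. Before time $\tau/2$ the equation for $\psi$ has no source, and \eqref{holder} applies with time reversed.
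\end{proof}

\subsection{Decay of Oscillations}

In this subsection $U,F\ge0$ are any bounded functions with $C^{-1}F\le U\le CF$. The $b_x$ are any odd $C^1$ functions with $C^{-1}\le b_x'\le C$, and $\Gamma=(\sqrt U-\sqrt{b(F)})^2$. For every real $v$ we can write
\begin{equation}\label{algebra}
U-b(v)=a(F-v)+e,\qquad e^2\le C\min(F,|v|)\,\Gamma .
\end{equation}
Indeed, if $F$ exceeds a large multiple of $|v|$, we can take $e=0$. Otherwise we take $e=U-b(F)$. Define
\[
h(R)=\inf_{\varphi>0}\AV_{Q_R}\frac{(F-\varphi)^2}{\varphi},\qquad m(R)=\AV_{Q_R}F .
\]
The optimal $\varphi$ is $(\AV_{Q_R}F^2)^{1/2}$, and it equals $m(R)+h(R)/2$. Since $(\sqrt F-\sqrt\varphi)^2$ is convex in $F$ and at most $(F-\varphi)^2/\varphi$, we have
\begin{equation}\label{level}
\begin{gathered}
\AV_{Q_R}\big(\sqrt F-\sqrt{m(R)}\big)^2\le Ch(R),\\
\big|\sqrt{m(\theta R)}-\sqrt{m(R)}\big|\le C_\theta\sqrt{h(R)} .
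\end{gathered}
\end{equation}

\begin{lem}\label{decay}
There are $\theta\in(0,1)$ and $C$ such that the following holds for $R\ge C$ and $\delta>0$. Suppose that \eqref{exact} holds in $Q_{R/2}$, and that
\[
\AV_{Q_{R/2}}\Gamma\le\delta,\qquad\AV_{Q_{R/2}}Z^2\le\delta(\delta+m(R)).
\]
Then $h(\theta R)\le\frac14h(R)+C\delta$.
\end{lem}

\begin{proof}
Write $h=h(R)$ and let $\varphi$ be optimal, so that $\AV_{Q_R}(F-\varphi)^2=\varphi h$. We always have $h(\theta R)\le C_\theta\varphi$, so we may assume that $\delta\le\varphi$. Put $N^2=\varphi(h+\delta)\le3\varphi^2$.

Fix an integer $J$ and consider the radii $R/4+iR/8J$, for $0\le i\le J$. Two consecutive ones give cylinders $Q''\subset Q'$ such that the integral of $(F-\varphi)^2$ over $Q'\setminus Q''$ is at most $|Q_R|\varphi h/J$. Solve $\partial_tb(v)=\Delta v$ in $Q'$, with $b(v)=U-Z$ at the initial time and $v=F-Z$ on the sites adjacent to the cube. The estimates \eqref{holder} apply to $v$.

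The difference $\zeta=U-Z-b(v)$ starts from zero and satisfies $\partial_t\zeta=\Delta_0(F-Z-v)$, where $\Delta_0$ is the Dirichlet Laplacian. Pairing with $(-\Delta_0)^{-1}\zeta$ gives $\int_{Q'}\zeta\,(F-Z-v)\le0$. By \eqref{algebra},
\begin{equation}\label{compare}
\AV_{Q'}(F-v)^2\le C\AV_{Q'}\big\{Z^2+\min(F,|v|)\,\Gamma\big\}.
\end{equation}
We use this twice. Since $\Gamma\le CF$, we have $F\Gamma\le2\varphi\Gamma+C(F-\varphi)^2$. So \eqref{compare} first gives $\AV_{Q'}(v-\varphi)^2\le CN^2$. By \eqref{holder}, it follows that $|v|\le C_J\varphi$ on $Q''$, that $|v-\varphi|\le CN$ on $Q_{R/8}$, and that $\osc_{Q_{\theta R}}v\le C\theta^\alpha N$. Now use the bound on $|v|$ in $Q''$, and the bound on $F\Gamma$ in $Q'\setminus Q''$. Then \eqref{compare} gives
\[
\AV_{Q'}(F-v_+)^2\le\AV_{Q'}(F-v)^2\le C\varphi h/J+C_J\varphi\delta .
\]
Let $\varphi'=v_+(t,x)+\theta^\alpha N$, where $(t,x)$ is the top centre of the cylinders. Then $\varphi'\ge C^{-1}\theta^\alpha\varphi$. Using $\varphi'$ in the definition of $h(\theta R)$, we obtain
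\[
h(\theta R)\le C\theta^\alpha(h+\delta)+C\theta^{-d-2-\alpha}(h/J+C_J\delta).
\]
Choose $\theta$ small, and then $J$ large.
\end{proof}

\subsection{The Deterministic Profiles}

\begin{lem}\label{profile}
There is $\beta>0$ such that, for small $\gamma$, all $t\in[\sqrt T,T]$ and all $1\le R\le\sqrt t/2$,
\begin{align*}
K^{-1}&\le u(t,x)\le K,&\osc_{Q_R(t,x)}u&\le CK(R/\sqrt t)^\alpha,\\
q_z(t,x)&\le K^Ct^{-d/2},&\osc_{Q_R(t,x)}q_z&\le K^Ct^{-d/2}(R/\sqrt t)^\beta .
\end{align*}
The upper bound and the oscillation bound for $u$ hold at earlier times too.
\end{lem}

\begin{proof}
We have $\partial_tu=\Delta u/\rho_x'(u)$. The maximum principle and \eqref{holder} give the two upper bounds for $u$. Let $t\ge T^{1/4}$. The cube $x+\Lambda_{\sqrt t}$ initially carries mass at least $T^{-3d\gamma}t^{d/2}$. This mass moves like $Y$, so half of it is within $C\sqrt t$ of $x$ at time $t/2$. A bounded chain of inequalities \eqref{harnack} gives $u(t,x)\ge K^{-1}$.

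For $q=q_z$ we have $\sum\varrho q=1$, and a direct calculation gives
\[
\frac d{dt}\sum_x\varrho\,q^2=-\sum_x\sum_{y\sim x}u(t,y)\,(q(t,y)-q(t,x))^2 .
\]
With \eqref{nash}, this yields $\sum q(t)^2\le K^Ct^{-d/2}$ for $t\ge\sqrt T/4$.

Now take $U=p_z$, $F=uq$ and $Z=0$, so that \eqref{exact} holds. Let $R_0=K^{-2/\alpha}\sqrt t$. On $Q_R(t,x)$ the ratio $U/F=\rho_y(u)/u$ varies in time by at most $C(R/R_0)^\alpha$ at each site $y$. Let $b_y$ be multiplication by its value at time $t$. Along the radii $\theta^nR_0$, Lemma \ref{decay} and \eqref{level} give
\[
h_{n+1}\le\tfrac14h_n+C\theta^{2\alpha n}m_n,\qquad\sqrt{m_{n+1}}\le\sqrt{m_n}+C\sqrt{h_n},
\]
where $h_0+m_0\le W:=K^Ct^{-d/2}$. Put $m_n^*=\max(W,m_1,\dots,m_n)$. For some $\beta\in(0,\alpha)$ we get $h_n\le C\theta^{2\beta n}m_n^*$, and so $m^*_{n+1}\le(1+C\theta^{\beta n})m_n^*$. Thus $m_n^*\le CW$, and
\[
\AV_{Q_R}(F-m(R))^2\le CW^2(R/R_0)^{2\beta},\qquad C\le R\le R_0 .
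\]
For bounded $R$ this controls $\partial_tU=\Delta F$ in $L^2$, and hence gives $|F(t,x)-m(R)|\le CWR_0^{-\beta}$. Summing over the scales, we get $|F(t,x)-m(R)|\le CW(R/R_0)^\beta$. This holds at every centre with $t\ge\sqrt T/2$. Comparing overlapping cylinders gives the claims for $F$, and therefore for $q=F/u$.
\end{proof}

\section{The Colour-Blind Process}\label{blind}

\subsection{A Local Entropy Bound}

The next estimate survives conditioning on any event which is not extremely rare. This is the source of all our bounds with overwhelming probability on $\eta(t)$.

\begin{prop}\label{cacc}
Let $r\ge L^2\ell$ be an integer, $R=L^3r$ and $R^2\le t\le T$. Let $\varphi$ and $1/\varphi$ be polynomial. Let $E$ be an event with $\bb P(E)\ge e^{-L^2}$, and let $\mu_s$ be the law of $\eta(s)$ given $E$. Then
\[
H_{\Lambda_r}(\mu_t|\nu_\varphi)+\int_{t-r^2}^tD_{\Lambda_r}(\mu_s)\,ds\prec1+R^d\,\bb E\big[\AV_{Q_R(t,0)}(\sqrt F-\sqrt\varphi)^2\,\big|\,E\big].
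\]
The same holds around any other site.
\end{prop}

\begin{proof}
Let $\bb Q=(1-\iota)\bb P(\cdot|E)+\iota\bb P$. We prove the bound for $\bb Q$ and let $\iota\to0$. Under $\bb Q$ the laws $\mu_s$ are Lipschitz in $s$, and for $s>0$ they charge every configuration with the right number of particles. Also $H(\bb Q|\bb P)\le L^2$.

\step{Step 1: an exponential martingale.} For $0\le n\le R/2$, let $f_{n,s}$ be the density with respect to $\nu_\varphi$ of the marginal of $\mu_s$ on $\Lambda_n$. Let $H_n(s)$ be its entropy, which is polynomial. Put
\[
\pi_n=\frac{e^{-n/r}}{100r},\qquad g(s)=e^{-(t-s)/r^2},\qquad\Psi_s=g(s)\sum_n\pi_n\log f_{n,s},
\]
and let $\mc H=\sum\pi_nH_n$ and $\mc D=\sum\pi_nD_{\Lambda_n}(\mu_s)$. With $t_0=t-R^2/2$, the exponential of
\[
\Psi_t(\eta(t))-\Psi_{t_0}(\eta(t_0))-\int_{t_0}^t(\partial_s\Psi+e^{-\Psi}\mc Le^\Psi)(\eta(s))\,ds
\]
has mean $1$ under $\bb P$. We have $\mu_s[\partial_s\log f_{n,s}]=0$, and $g(t_0)$ is negligible. So the entropy inequality gives
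\begin{equation}\label{expmart}
\mc H(t)\le2L^2+\int_{t_0}^t\big\{r^{-2}g\,\mc H+\mu_s[e^{-\Psi}\mc Le^\Psi]\big\}\,ds .
\end{equation}

\step{Step 2: one bond.} Fix a bond $\{x,y\}$ with $|x|\le|y|=j$. It lies inside $\Lambda_n$ for $n\ge j$. If $|x|=j-1$, it also crosses the boundary of $\Lambda_{j-1}$. We use the inequality
\[
\exp\Big(\sum_i\lambda_iv_i\Big)-1\le\sum_i\lambda_i(e^{v_i}-1),\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le1 .
\]
We give weight $2g\pi_n$ to the increment of $\frac12\log f_{n,s}$, for $n\ge j$. We give weight $g\pi_{j-1}/\sigma$ to the increment of $\sigma\log f_{j-1,s}$, where $\sigma=8/r$. The two directions of the bond then contribute to $\mu[e^{-\Psi}\mc Le^\Psi]$ at most
\begin{equation}\label{bond}
-2g\sum_{n\ge j}\pi_n\dH_{\Lambda_n}(\mu^x,\mu^y)^2+\frac{g\pi_{j-1}}\sigma\sum J .
\end{equation}
The last term is present only for a crossing bond, and its sum runs over the configurations on $\Lambda_{j-1}$. If $\mathsf a^2,\mathsf b^2,\mathsf c^2$ are the masses given to such a configuration by $\mu^x,\mu^y,\varphi\mu$, and $v=(\mathsf a/\mathsf c)^\sigma$, then
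\[
J=\mathsf b^2(v^2-1)+\mathsf a^2(v^{-2}-1)=(\mathsf bv-\mathsf a/v)^2-(\mathsf a-\mathsf b)^2 .
\]
We claim that
\begin{equation}\label{J}
J\le2(\mathsf a-\mathsf b)^2+C\sigma^2L^2(\mathsf b-\mathsf c)^2 .
\end{equation}
We have $|\mathsf bv-\mathsf a/v|\le|\mathsf a-\mathsf b|+G$, where $G=\mathsf a(1/v-v)$ if $\mathsf a\le\mathsf c$, and $G=\mathsf b(v-1/v)$ otherwise. In the first case the convexity of $\sinh$ gives $G\le2\sigma(\mathsf c-\mathsf a)$. In the second case, note that $\mathsf b^2/\mathsf c^2$ is a conditional mean of $c_y/\varphi$. So $\mathsf b/\mathsf c\le e^N$ with $N=CL$. With $\mathsf m=\max(\mathsf a,\mathsf b)$, convexity again gives
\[
G\le2\sigma N\mathsf b\sinh\Big(\frac1N\log\frac{\mathsf m}{\mathsf c}\Big)\le\sigma N\mathsf b\Big(\frac{\mathsf m}{\mathsf c}\Big)^{1/N}\frac{\mathsf m-\mathsf c}{\mathsf m}\le3\sigma N(\mathsf m-\mathsf c).
\]
In both cases $G\le C\sigma L(|\mathsf a-\mathsf b|+|\mathsf b-\mathsf c|)$. Since $J\le(\mathsf a-\mathsf b)^2+2G^2$ and $\sigma L$ is small, \eqref{J} follows.

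\step{Step 3: summation.} If $j\le R/2-r$, then $2\pi_{j-1}/\sigma\le\sum_{n\ge j}\pi_n$. So the first term of \eqref{J} uses at most half of the negative term in \eqref{bond}. Larger $j$ have negligible weight. By \eqref{transport} and the superadditivity of entropy, the sum of $(\mathsf b-\mathsf c)^2$ over the configurations and over the bonds leaving $\Lambda_{j-1}$ is at most $C(H_j-H_{j-1})$. Summing by parts in $j$, we obtain
\[
\mu_s[e^{-\Psi}\mc Le^\Psi]\le-g\,\mc D+CL^2r^{-2}g\,\mc H
\]
up to a negligible term. Up to another such term, Lemma \ref{static}(1) gives
\[
\mc H\le CL\Big\{\ell^2\mc D+\sum_{x\in\Lambda_R}\mu_s\big[(\sqrt{F(x)}-\sqrt\varphi)^2\big]\Big\}.
\]
Insert both bounds in \eqref{expmart}. Since $CL^3\ell^2/r^2\le1/2$, half of $\int g\mc D$ remains. Finally, $H_{\Lambda_r}\le C\mc H$ and $D_{\Lambda_r}\le C\mc D$ by monotonicity in $n$.
\end{proof}

\begin{cor}\label{defect}
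If $R\ge L^6\ell$ and $R^2\le t\le T$, then w.o.p.
\[
\AV_{Q_{R/2}}\Gamma\prec\ell^{-d}+(\ell/R)^2\inf_{\varphi\ge0}\AV_{Q_R}(\sqrt F-\sqrt\varphi)^2 .
\]
\end{cor}

\begin{proof}
Fix $\varphi$ with $\varphi$ and $1/\varphi$ polynomial. Cover $Q_{R/2}$ by $L^C$ cylinders of radius $r/2$, where $r=\lfloor R/4L^3\rfloor$. Lemma \ref{static}(2) and Proposition \ref{cacc} show that the inequality for this $\varphi$ holds in conditional mean, given any event of probability at least $e^{-L^2}$. So the event on which it fails, with twice the constant, has probability less than $e^{-L^2}$. Take a union over a polynomially fine grid of values $\varphi$.
\end{proof}

\subsection{From Large Scales to Small Scales}

Put $\bar U=A_\ell\varrho$ and $\bar F=A_\ell u$.

\begin{prop}\label{L2}
There is $\lambda_0>0$ such that, for $\ell\le T^{\lambda_0}$, any horizon $\tau\in[\sqrt T,T]$ and any centre, w.o.p.
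\[
\langle(U-\bar U)^2+(F-\bar F)^2\rangle_0\prec K^2\ell^{-d}.
\]
\end{prop}

\begin{proof}
Define $Z$ with all weights equal to $1$, and let $\zeta=U-Z-\bar U$. Then $\zeta(0)=0$ and $\partial_t\zeta=\Delta(F-Z-\bar F)$. By \eqref{algebra} with $v=\bar F\le K$,
\[
F-Z-\bar F=a\zeta+e,\qquad e^2\le C\{K\Gamma+Z^2+(\bar U-b(\bar F))^2\}.
\]
By Lemma \ref{dual}(1) and Lemma \ref{noise}(2), it suffices to bound the first and third terms. Since $\Gamma\le CF$, the times before $\sqrt\tau$ contribute $\prec K^2\tau^{-1/2}$, by \eqref{mass}. Cover the later times by cylinders with $R=\tau^{1/4}/2$, and use Corollary \ref{defect} with $\varphi=0$. The contribution of $K\Gamma$ is $\prec K\ell^{-d}+K^2\ell^2\tau^{-1/2}$. At these times $|\bar U-b(\bar F)|\le CK(\ell\tau^{-1/4})^\alpha$, by Lemma \ref{profile}. All these terms are small enough if $\lambda_0$ is small.
\end{proof}

\begin{prop}\label{small}
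There are $\lambda_1,\kappa_1>0$ with the following property. Let $0<\lambda\le\lambda_1$ and $\ell=\lfloor T^\lambda\rfloor$, and let $\gamma$ be small in terms of $\lambda$. Fix $t\in[\sqrt T,T]$ and $x$. There are polynomially many disjoint events $E_\varphi$, determined by the history up to time $t$, such that:
\begin{enumerate}
\item their union occurs w.o.p., and $|\sqrt\varphi-\sqrt{u(t,x)}|\le\ell^{-\kappa_1}$ for each index $\varphi$;
\item if $E\subset E_\varphi$ and $\bb P(E)\ge e^{-L^2}$, then the law $\mu$ of $\eta(t)$ given $E$ satisfies $H_{x+\Lambda_\ell}(\mu|\nu_\varphi)\prec1$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $R_n=\theta^n\ell^{-1/4}\sqrt t$. Proposition \ref{L2}, with $\tau=t$, and Lemma \ref{profile} give w.o.p.
\[
\AV_{Q_{R_0}}(F-u(t,x))^2\prec K^2(\ell^{-d+(d+2)/4}+\ell^{-\alpha/2})\prec K^2\ell^{-\alpha/4}.
\]
In particular $h(R_0)\prec K^3\ell^{-\alpha/4}$. By Corollary \ref{defect} and Lemma \ref{noise}(1), Lemma \ref{decay} applies w.o.p.\ at each radius $R=R_n\ge L^6\ell$, with $\delta\prec\ell^{-d}+(\ell/R)^2h(R)$. Hence, if $C_0$ is large and $R_n\ge L^{C_0}\ell$,
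\[
h(R_{n+1})\le\tfrac12h(R_n)+L^C\ell^{-d}.
\]
Let $R$ be the last radius $R_n$ above $L^{C_0}\ell$. It is reached after at least $L/C$ steps, so $h(R)\prec\ell^{-d}$ if $\lambda_1$ is small. By \eqref{level},
\[
\big|\sqrt{m(R)}-\sqrt{u(t,x)}\big|\prec K^2\ell^{-\alpha/8},\qquad\AV_{Q_R}\big(\sqrt F-\sqrt{m(R)}\big)^2\prec\ell^{-d}.
\]
Let $E_\varphi$ be the event that these bounds hold and that $\sqrt\varphi$ is the first multiple of $\ell^{-d/2}$ above $\sqrt{m(R)}$. Then (1) holds with $\kappa_1=\alpha/16$. Since $R\prec\ell$, Proposition \ref{cacc} gives (2).
\end{proof}

\subsection{Two Consequences}

\begin{prop}\label{good}
Let $\epsilon>0$ and $M=T^\epsilon$, and let $\gamma$ be small in terms of $\epsilon$. For each fixed $k$, the following holds w.o.p.\ for all $t\in[\sqrt T,T]$ and all $x$: $\eta_x(t)\le M$, and $x+\Lambda_M$ contains more than $k$ particles at time $t$.
\end{prop}

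\begin{proof}
Use Proposition \ref{small} with $\lambda\le\epsilon/2$, and with $\gamma$ so small that $K\le\ell^{1/4}$ and all the indices lie in $[1/2K,2K]$. Let $B$ be the event that $\eta_x>\ell$ or that $x+\Lambda_\ell$ has fewer than $\sqrt\ell$ particles. By Lemma \ref{onesite}(2), $\nu_\varphi(B)\le e^{-\sqrt\ell}$. So a law carried by $B$ has entropy at least $\sqrt\ell$. It follows that $\bb P(E_\varphi\cap\{\eta(t)\in B\})<e^{-L^2}$. Take a union over $\varphi$, over $x$, and over a polynomially fine grid of times. W.o.p.\ there are at most $L^2$ jumps between consecutive times of the grid.
\end{proof}

\begin{prop}\label{le}
There is $\kappa_2>0$ such that, for small $\gamma$ and all $x$, the law of $\eta(T)$ on $x+\Lambda_{T^\gamma}$ is within $T^{-\kappa_2}$ of $\nu_{u(T,x)}$ in total variation.
\end{prop}

\begin{proof}
Take $x=0$, $\ell=\lfloor T^{\lambda_1}\rfloor$ and $s_1=\sqrt\ell$. Apply Proposition \ref{small} at time $T-s_1$, and condition on an event $E_\varphi$ of probability at least $e^{-L^2}$. From that time on, compare the process with the one in which the bonds leaving $\Lambda_\ell$ are closed. By \eqref{speed}, the two agree w.o.p.\ in $\Lambda_{\ell/2}$ at time $T$. Let $P_s$ be the semigroup of the closed system, and let $\mu_s$ be its law after time $s$. We know that $H(\mu_0|\nu_\varphi)\prec1$.

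The entropy of $\mu_s$ decreases at a rate at least $D_{\Lambda_\ell}(\mu_s)$. So there is $s_2\in[s_1,s_1+\ell^{1/4}]$ with $D_{\Lambda_\ell}(\mu_{s_2})\prec\ell^{-1/4}$. Apply Lemma \ref{static}(1) and \eqref{bern}, with blocks of radius $\lfloor\ell^{1/16}\rfloor$. This gives
\[
H_{\Lambda_{T^\gamma}}(\mu_{s_2}|\nu_\varphi)\prec\ell^{-1/8}+T^{d\gamma}\ell^{-d/16}.
\]

It remains to return from $s_2$ to $s_1$. By Stein's theorem \cite[Chapter III, Theorem 1]{St}, a symmetric Markov semigroup extends analytically to the sector $|\arg s|<\pi/p$ as a family of contractions of $L^p$, for $2\le p<\infty$. For $|f|\le1$, Cauchy's estimate gives $\|\partial_sP_sf\|_{L^p(\nu_\varphi)}\le Cp/s$. Hence $\nu_\varphi[\exp(s|\partial_sP_sf|/C)]\le2$. By the entropy inequality,
\[
|\partial_s\mu_s[f]|\le\mu_0[|\partial_sP_sf|]\prec1/s .
\]
So $\mu_{s_1}$ and $\mu_{s_2}$ are at distance $\prec\ell^{-1/4}$ in total variation.

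Finally, the entropy of $\nu_\varphi$ relative to $\nu_{\varphi'}$ at a site $y$ is at most $(\rho_y(\varphi)-\rho_y(\varphi'))\log(\varphi/\varphi')$. By Proposition \ref{small}(1) and Lemma \ref{profile}, we may therefore replace $\varphi$ by $u(T,0)$ at the cost of a negative power of $T$. Apply Pinsker's inequality and average over the events $E_\varphi$.
\end{proof}

\section{The Conditional Law of a Particle}\label{cond}

Fix $k-1$ particles whose paths will be revealed, and call the others \emph{free}. Let $\xi_x$ be the number of free particles at $x$. Let $\mc G'$ be generated by $\mc G$ and the revealed paths, and let $\mc F_t$ be the history of all the labelled particles up to time $t$.

We consider functions $w_t$ on the sites with $\xi_x(t)>0$ which evolve as follows. When a free particle jumps from $x$ to $y$, the value $w(y)$ becomes $(\xi_yw(y)+w(x))/(\xi_y+1)$, where $\xi_y$ is taken before the jump. We call $w$ a \emph{solution from time $s$} if $w_s$ is $\mc F_s$-measurable. One may think that each free particle carries the value of its site, and that a jump averages the values at the arrival site. In particular the norms given by $\|w\|_p^p=\sum_x\xi_x|w(x)|^p$ do not increase, for $p\ge1$.

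Given $\mc G'$, each jump of a free particle is made by a uniformly chosen free particle of the departure site. Therefore
\begin{equation}\label{filter}
\xi_x(t)w_t(x)=\bb E\Big[\sum_{i\text{ free}}w_s(X^i_s)\,\mathbf 1\{X^i_t=x\}\,\Big|\,\mc G',\mc F_s\Big].
\end{equation}
We extend $w_t$ to all sites, using its value at a nearest free particle.

Let $M=T^\epsilon$, where $\epsilon$ will be chosen at the end. Take $\gamma$ so small that $K\le M$ and Proposition \ref{good} applies. Call a time \emph{good} if the conclusion of that proposition holds then for all $x$. The exponents $C$ in $M^C$ below do not depend on $\epsilon$, $\gamma$ or $k$.

\subsection{Smoothing}

\begin{lem}\label{meet}
Let $w\ge0$ be a solution, $p\ge2$ and $G=w^{p/2}$. If $t$ is good, then
\[
\sum|\nabla G_t|^2\le M^C\,\bb E\big[\,\|G_t\|_2^2-\|G_{t+M^2}\|_2^2\,\big|\,\mc F_t\big],
\]
where $C$ does not depend on $p$.
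\end{lem}

\begin{proof}
The convexity of $v\mapsto v^{p/2}$ gives
\[
v^p-m^p-pm^{p-1}(v-m)\ge(v^{p/2}-m^{p/2})^2 .
\]
Sum this over the values $v$ which a jump replaces by their mean $m$. We find that $\|G_t\|_2^2-\|G_{t+M^2}\|_2^2\ge\sum_iV_i$. Here $V_i$ is the sum of the squared changes, during $(t,t+M^2]$, of the value of $G$ carried by the free particle $i$.

Fix a bond, and let $i,j$ be the free particles which define $G_t$ at its ends. They are at distance at most $2M+1$. Their difference is a time-changed simple random walk. So, given $\mc F_t$, they meet by time $t+M^2$ with probability at least $C^{-1}M^{-d}$.

Let $N$ be the number of jumps in this interval which are made by $i$ or $j$, or which land on the site of $i$ or $j$. The time that another particle spends next to $i$ is at most $C$ times the time that a simple random walk, started from their difference, spends next to the origin before time $CM^2$. At time $t$ there are at most $M$ particles on each site. Summing over them gives $\bb E[N|\mc F_t]\le CM^3$.

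So with conditional probability at least $C^{-1}M^{-d}$, the particles meet and $N\le M^{d+4}$. They carry the same value when they meet. On this event the square of the gradient of $G_t$ across the bond is therefore at most $2N(V_i+V_j)$. Take conditional means and sum over the bonds. Each particle serves at most $CM^d$ bonds.
\end{proof}

\begin{prop}\label{smooth}
Let $w$ be a solution from time $s$, where $\sqrt T\le s<s+\sigma\le T$. Then w.o.p.
\[
\|w_{s+\sigma}\|_\infty\le M^C\sigma^{-d/2}\|w_s\|_1,\qquad\int_s^T\sum|\nabla w_t|^2\,dt\le M^C\|w_s\|_2^2 .
\]
\end{prop}

\begin{proof}
By linearity we may assume that $w\ge0$. Fix $p\ge2$, and put $G=w^{p/2}$, $t_n=s+nM^2$ and $y_n=\|G_{t_n}\|_2^2$. At a good time, $\|G\|_2^2\le M\sum G^2$ and $\sum G\le CM^d\|G\|_1$. Also $\|G_t\|_1$ does not increase. So if $t_n$ is good, \eqref{nash} and Lemma \ref{meet} give
\[
y_n\le M^{C_1}R^2\,\bb E[y_n-y_{n+1}|\mc F_{t_n}]+B,\qquad B=M^{C_1}R^{-d}\|G_s\|_1^2 .
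\]
Let $I_n$ indicate that $t_0,\dots,t_{n-1}$ are good and that $y_n>2B$. Then
\[
\bb E[y_{n+1}I_{n+1}|\mc F_{t_n}]\le\big(1-\tfrac12M^{-C_1}R^{-2}\big)y_nI_n .
\]
Since $y_0\le R^dB$, it follows that $y_n\le2B$ w.o.p.\ when $n\ge M^{C_1}R^2L^2$ and $t_n\le T$. Choose $R^2=\sigma M^{-C_1-3}$. We obtain, w.o.p.,
\[
\|w_{s+\sigma}\|_p\le(M^C\sigma^{-d/2})^{1/p}\|w_s\|_{p/2},
\]
and this is trivial if $R<1$. Apply it with $p=2,4,\dots,2^n$ on $n$ successive intervals of length $\sigma/n$, where $n=\lceil\log_2L\rceil$. The exponents $1/p$ sum to $1-2^{-n}$, and $T^{2^{-n}}\le C$. This proves the first bound.

For the second, let $\mc A_t$ be the integral of $\sum|\nabla w|^2$ over the good times in $[t,T]$. By Lemma \ref{meet} with $p=2$, we have $\bb E[\mc A_t|\mc F_t]\le M^C\|w_s\|_2^2$ for all $t\ge s$. Expanding $\mc A_s^n$ as an integral over ordered times gives
\[
\bb E[\mc A_s^n|\mc F_s]\le n!\,(M^C\|w_s\|_2^2)^n .
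\]
So $\mc A_s\le L^2M^C\|w_s\|_2^2$ w.o.p., and w.o.p.\ all these times are good.
\end{proof}

\subsection{Identification}

Now let $X$ be a free particle which starts at $z$, and let $w$ be the solution with $w_0=\mathbf 1_{\{z\}}/\xi_z(0)$. Then $\bb P(X_t=x|\mc G')=\xi_x(t)w_t(x)$. Write $q=q_z$.

\begin{prop}\label{average}
There is $\kappa_3>0$, independent of $\epsilon$, such that for $\tau=T$ and any centre, w.o.p.
\[
\langle|w-q|\rangle_{T/2}\le M^CT^{-d/2-\kappa_3}.
\]
\end{prop}

\begin{proof}
Let $\ell=\lfloor T^\lambda\rfloor$ and $s=T\ell^{-1/2}$. Here $\lambda\le\lambda_0$ is fixed, and so small that $(\ell/\sqrt s)^\beta\le\ell^{-d/2}$. By Proposition \ref{smooth} and Lemma \ref{profile}, w.o.p.\ both $w$ and $q$ are bounded on $[s,T]$ by
\[
W=M^Cs^{-d/2}=M^CT^{-d/2}\ell^{d/4}.
\]
We write $f\simeq g$ if $\langle(f-g)^2\rangle_s\le M^CW^2\ell^{-d}$ w.o.p. Define
\[
U^w=A_\ell(\xi w),\quad F^w=A_\ell\Big(\frac{c(\eta)}\eta\,\xi w\Big),\quad U^q=A_\ell(\varrho q),\quad F^q=A_\ell(uq).
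\]
At good times,
\[
|U^w-Uw|(x)+|F^w-Fw|(x)\le CM\AV_{y\in x+\Lambda_\ell}|w(y)-w(x)|+CkW\ell^{-d}.
\]
The square of the average, summed over $x$, is at most $C\ell^2\sum|\nabla w|^2$. Now use the second bound of Proposition \ref{smooth}, together with $\|w_s\|_2^2\le W$ and $\ell^2/T\le\ell^{-d}$. We get $U^w\simeq Uw$ and $F^w\simeq Fw$. With Proposition \ref{L2}, and with Lemma \ref{profile} for $q$, this gives
\begin{equation}\label{four}
U^w\simeq\bar Uw,\qquad F^w\simeq\bar Fw,\qquad U^q\simeq\bar Uq,\qquad F^q\simeq\bar Fq .
\end{equation}

A free jump from $y$ moves the amount $w(y)$ of the mass $\xi w$. So $U^w$ has drift $\Delta F^w$. Define $Z$ as in Lemma \ref{noise}, giving weight $\min(1,w(y)/W)$ to the free jumps from $y$ after time $s$, and weight $0$ to all others. Then $WZ\simeq0$. Put $\zeta=U^w-WZ-U^q$. By \eqref{four}, w.o.p.
\[
\partial_t\zeta=\Delta(F^w-WZ-F^q)=\Delta(a\zeta+e),\qquad a=\bar F/\bar U,\quad e\simeq0 .
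\]
The function $\zeta(s)$ is a difference of two probability measures. W.o.p.\ both give negligible mass to the sites farther than $2\sqrt sL^2$ from $z$. So Lemma \ref{dual}(2) gives
\[
\langle|\zeta|\rangle_{T/2}\le M^CW\ell^{-d/2}+L^CT^{-d/2}(s/T)^{\alpha/2}\le M^CT^{-d/2}\ell^{-\alpha/4}.
\]
To finish, note that $\zeta\simeq\bar U(w-q)$ and $\bar U\ge1/CK$.
\end{proof}

\begin{prop}\label{point}
There is $\kappa>0$ such that, if $\epsilon$ is small, then w.o.p.
\[
|w_T(x)-q(T,x)|\le T^{-d/2-\kappa}\quad\text{for all $x$ with }\xi_x(T)>0 .
\]
\end{prop}

\begin{proof}
Fix $x$. Let $\sigma=T^{1-\kappa_3/(d+2)}$ and $B=x+\Lambda_{2\sqrt\sigma L^2}$. For $t\in[T-2\sigma,T-\sigma]$, split $w_t-q(T,x)$ into its part $f_t$ inside $B$ and its part outside $B$. Constants are solutions. So $w_T(x)-q(T,x)$ is the sum of the values at $(T,x)$ of the two solutions which start from these parts.

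The outer part is bounded by $1$. By \eqref{filter}, its contribution is at most the conditional mean number of particles which travel from outside $B$ to $x$. This is negligible w.o.p. For the inner part we use Proposition \ref{smooth}. Hence, for each $t$, w.o.p.
\begin{equation}\label{last}
|w_T(x)-q(T,x)|\,\mathbf 1\{\xi_x(T)>0\}\le M^C\sigma^{-d/2}\|f_t\|_1+T^{-d}.
\end{equation}
By Fubini's theorem, w.o.p.\ \eqref{last} holds for at least half of these $t$. Proposition \ref{average}, with centre $x$, and Lemma \ref{profile} give
\[
\frac1\sigma\int_{T-2\sigma}^{T-\sigma}\|f_t\|_1\,dt\le M^C\big\{(T/\sigma)T^{-\kappa_3}+(\sigma/T)^{(d+\beta)/2}\big\}.
\]
So the left side of \eqref{last} is at most
\[
M^CT^{-d/2}\big\{T^{-\kappa_3/2}+T^{-\beta\kappa_3/(2d+4)}\big\}.
\]
Choose $\epsilon$ small and take a union over $x$.
\end{proof}

\section{Proofs of the Main Results}\label{proofs}

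The exponents $\kappa$ and $\kappa_2$ do not change when $\epsilon$ and $\gamma$ are decreased. In each proof we choose $\epsilon$ small first, and then $\gamma$.

\begin{proof}[Proof of Theorem \ref{quenched}]
Let $\mc G_j$ be generated by $\mc G$ and the paths of $X^1,\dots,X^{j-1}$, and put $\delta=T^{-d/2-\kappa}$. By Proposition \ref{point}, w.o.p.\ for all $x$,
\[
\bb P(X_T^j=x|\mc G_j)=\big(\eta_x(T)-\#\{i<j:X^i_T=x\}\big)\big(q_{z_j}(T,x)+e\big),\qquad|e|\le\delta .
\]
By Markov's inequality, w.o.p.\ the exceptional events have negligible conditional probability given $\mc G$. Condition successively on $\mc G_k,\dots,\mc G_1$. Write $N=\prod_j(\eta_{x_j}(T)-n_j)$ and $q_j=q_{z_j}(T,x_j)$. Up to negligible terms, the probability in the theorem lies between $N\prod(q_j-\delta)_+$ and $N\prod(q_j+\delta)$. It vanishes if $N=0$. If $N\ge1$, the negligible terms are absorbed by replacing $\delta$ with $2\delta$.
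\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{point} and \ref{good}, with $k=1$,
\[
\bb E\big[f(\eta(T))\mathbf 1\{X_T=x\}\big]=q_z(T,x)\,\bb E[\eta_x(T)f(\eta(T))]+O(MT^{-d/2-\kappa}).
\]
The event $\eta_x>M$ makes a negligible contribution, both for the process and under $\nu_\varphi$. So Proposition \ref{le} shows that the last expectation is $\nu_\varphi[\eta_xf]+O(MT^{-\kappa_2})$. It remains to use $q_z(T,x)\le K^CT^{-d/2}$ and $p_z(T,x)=q_z(T,x)\nu_\varphi[\eta_x]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gauss}]
By Lemma \ref{onesite}(2), for any fixed $\gamma$ the following hold w.o.p.: $\eta$ is $(T,\gamma)$-admissible, and its average over each cube of side $\lfloor T^{1/8}\rfloor$ in $\Lambda_{2T}$ is within $T^{-1/20}$ of $\rho(\varphi)$. By the Borel--Cantelli lemma they hold almost surely for all large $T$. So by Theorem \ref{main} it is enough to estimate $p_0(T,x)$ for such $\eta$ and for $x\in\Lambda_T$. Outside $\Lambda_T$, both the probability and the Gaussian term in \eqref{classical} are negligible.

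The function $\zeta=\varrho-\rho(\varphi)$ solves $\partial_t\zeta=\Delta(a\zeta)$. Apply Lemma \ref{dual}(2) with $s=0$, and replace $\psi$ by a constant on each small cube. For $\tau\in[\sqrt T,T]$ and any centre in $\Lambda_T$, we get
\[
\langle|\zeta|\rangle_{\tau/2}\le CK(T^{-1/20}+T^{-\alpha/8}).
\]
By the oscillation bound for $u$, it follows that $|u-\varphi|\le T^{-\kappa'}$ on $[\sqrt T,T]\times\Lambda_T$. Here $\kappa'\in(0,1/2)$ does not depend on $\gamma$, once $\gamma$ is small. Thus, w.o.p., the clock of $Y$ at time $T$ is $ST+O(T^{1-\kappa'})$. So $Y_T$ can be coupled, w.o.p.\ to within $T^{1/2-\kappa'/3}$, with the walk of constant rate $S$.

Compare the two laws on the cube of side $T^{1/2-\kappa'/6}$ around $x$. By the classical local limit theorem, the average of $p_0(T,\cdot)$ over this cube is the Gaussian term, up to $O(T^{-d/2-\kappa'/6})$. By Lemma \ref{profile}, $p_0=\rho(u)q_0$ differs from this average by at most $K^CT^{-d/2-\beta\kappa'/6}$.
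\end{proof}

\begin{proof}[Proof of Corollary \ref{colour}]
Merging colours cannot increase the distance. So we may give each particle $j$ its own colour, and then $\pi(j)=q_{z_j}(T,0)$. By Proposition \ref{le}, the occupation numbers in $\Lambda$ have the required law up to $o(1)$. Their sum is tight, because $\varphi\le\varphi_0$. We may therefore assume that it equals a fixed $n$.

List the particles in $\Lambda$ site by site, in uniformly random order within each site. Let $\mc J$ be the set of particles which start in $\Lambda_{2\sqrt TL^2}$. By Theorem \ref{quenched} and Lemma \ref{profile}, the following holds w.o.p., with some $\kappa''>0$ which does not depend on small $\gamma$. For all distinct $j_1,\dots,j_n\in\mc J$, the conditional probability given $\mc G$ that the list is $(j_1,\dots,j_n)$ is at least
\[
\prod_{i=1}^n\big(\pi(j_i)-T^{-d/2-\kappa''}\big)_+ .
\]
Now $|\mc J|\le T^{d/2+2\gamma}$, $\pi(\mc J)\to1$ and $\max_{\mc J}\pi\to0$. So if $2\gamma<\kappa''$, these lower bounds have sum $1-o(1)$. They are also lower bounds for $\pi^{\otimes n}$. Hence the conditional law of the list is within $o(1)$ of $\pi^{\otimes n}$ in total variation.
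\end{proof}

\end{document}
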